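# SPIRE: Proper and Stable Sample Compression for VC Classes of Finite Hollow Star Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample compression scheme rebuilds a consistent classifier from a few training examples. It is *stable* if deleting any of the other examples changes nothing, and *proper* if the classifier belongs to the concept class. Every class of finite VC dimension has a proper scheme of bounded size, but schemes with both properties were known only for special classes, such as halfspaces. We determine when they exist. A class that is finite, topologically closed, or defined on a countable domain has a proper stable scheme of bounded size if and only if its VC dimension and its hollow star number are finite. Our construction, SPIRE (Stable Proper Iterated Refinement), has size exponential in a polynomial of these two parameters and the dual VC dimension. If the output may be a weighted majority vote, the condition on hollow stars disappears and the size is at most $2^{2^{d+O(\log d)}}$ in VC dimension $d\ge2$.

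## 1 Introduction

Requests to erase training data, and to credit its owners, both raise the question of which examples a model depends on. The support vector machine gives an ideal answer. Its output is a halfspace determined by a few support vectors, and any set of other examples can be erased without changing it. In learning-theoretic terms, it is a proper stable compression scheme.

Bousquet et al. (2020) used exactly this property to prove that the support vector machine has optimal sample complexity. They also showed that a combinatorial parameter, the hollow star number, obstructs optimal proper learning. Their general proper learners, however, do not come from stable schemes of bounded size. Chernikov (2026) recently gave proper schemes for all VC classes, without stability. This leaves open which classes admit a learner that behaves like the support vector machine.

We answer this question with **Stable Proper Iterated Refinement (SPIRE)**. Let $d$, $d^*$ and $s$ be the VC dimension, the dual VC dimension and the hollow star number. For closed classes, and for all classes on countable domains, the smallest size $k$ of a proper stable scheme satisfies

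$$\tfrac12\max\{d,\;s-1\}\;\le\;k\;\le\;\exp\!\Big(O\big(d^*\,(ds\log ds)^5\big)\Big).$$

Since $d^*<2^{d+1}$, such a scheme exists exactly when $d$ and $s$ are finite. The bound does not depend on the sample size, the size of the class, or its Littlestone dimension.

SPIRE builds, in a stable way, a short list of concepts containing an accurate one for every distribution on the sample. For a distribution that the list does not yet serve, it finds sample points on which accurate concepts show more and more label patterns. The number of patterns grows exponentially, so Sauer's lemma stops the process.

Section 2 gives the definitions and reviews earlier work. Section 3 develops one refinement step, and Section 4 iterates it. Section 5 derives the compression schemes and the lower bound. The longer proofs are in the appendix.

## 2 Background and Related Work

### 2.1 Sample Compression

Let $H\subseteq\{0,1\}^X$ contain at least two concepts. An *example* is a pair $(x,y)\in X\times\{0,1\}$. A set of examples is *realizable* if some $h\in H$ agrees with all of them, and a *sample* is a finite realizable set.

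**Definition 1.** A *stable compression scheme of size $k$* is a pair of maps $(\kappa,\rho)$ such that, for every sample $S$:

1. $\kappa(S)\subseteq S$ and $|\kappa(S)|\le k$;
2. the classifier $\rho(\kappa(S))$ agrees with $S$;
3. $\kappa(T)=\kappa(S)$ whenever $\kappa(S)\subseteq T\subseteq S$.

The scheme is *proper* if $\rho$ takes values in $H$.

No side information is used. A sequence of examples is handled through its underlying set, keeping the first occurrence of each selected example.

**Compression without constraints.** The notion is due to Littlestone and Warmuth (1986). Moran and Yehudayoff (2016) obtained size $2^{O(d)}$ for all VC classes, and Cai et al. (2026) improved this to $O(d^2\log^2 d)$. We follow the former in approximating distributions on the sample by short sequences and in using the dual VC dimension.

**Proper compression.** Chernikov (2026) obtained proper schemes of size $2^{O(d)}$. Exponential size is necessary in general (arXiv:2612.44200).

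**Stable compression.** Stable schemes exist for halfspaces, maximum classes, intersection-closed classes and classes of finite Littlestone dimension (Bousquet et al., 2020; see arXiv:2612.25536 for the last case). They give sharp generalization bounds (Hanneke and Kontorovich, 2021) and exact credit attribution (Livni et al., 2024). For general VC classes, da Cunha et al. (2024) give a randomized variant whose size grows logarithmically with the sample. Size $\Omega(d^2)$ can be necessary (arXiv:2612.23478).

### 2.2 Dimensions and Approximations

The dual VC dimension $d^*$ is the VC dimension of the sets $\{h\in H:h(x)=1\}$, $x\in X$. We replace it by $1$ if it is $0$. It satisfies $d^*<2^{d+1}$ (Assouad, 1983). We use two further standard facts.

- **Sauer's lemma** (Sauer, 1972). $H$ has at most $(j+1)^d$ patterns on $j$ points.
- **The approximation theorem** (Talagrand, 1994; Li et al., 2001). Take a set family of VC dimension at most $v\ge1$, a finitely supported distribution, and an integer $n\ge Cv/\alpha^2$, where $C$ is an absolute constant. Some sequence of $n$ points of the support gives every set in the family its probability up to error $\alpha$.

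### 2.3 Proper Stable Compression

A *hollow star* is a finite unrealizable set of examples whose proper subsets are all realizable. The *hollow star number* $s$ is the supremum of their sizes (Bousquet et al., 2020). We allow the star $\{(x,0),(x,1)\}$, so $s\ge2$. By definition,

$$\text{a finite set of examples is realizable if all its subsets of size at most } s \text{ are.}\tag{1}$$

Kane et al. (2019) and Bousquet et al. (2020) used this property to replace a nearly unanimous vote by a single concept, and we do the same.

An earlier preprint announced proper stable schemes of size $O(d^2)$ (arXiv:2212.12631). No bound in $d$ alone can hold for all finite classes: the singletons on $t\ge2$ points have $d=1$ and $s=t$, and Theorem 6 applies. Table 1 compares the guarantees.

*Table 1: Guarantees of compression schemes.*

| Scheme | Classes | Size | Proper | Stable |
|---|---|---|---|---|
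| Cai et al. (2026) | $d<\infty$ | $\tilde O(d^2)$ | | |
| Chernikov (2026) | $d<\infty$ | $2^{O(d)}$ | ✓ | |
| Bousquet et al. (2020) | Littlestone dimension $\ell$ | $\ell$ | | ✓ |
| Support vector machine | halfspaces | $O(d)$ | ✓ | ✓ |
| **SPIRE**, majority output | $d<\infty$ | $\exp(d^*\tilde O(d^5))$ | | ✓ |
| **SPIRE** | $d,s<\infty$; closed $H$ or countable $X$ | $\exp(d^*\tilde O(d^5s^5))$ | ✓ | ✓ |

## 3 A Single Refinement Step

Assume $d<\infty$. We fix well-orders on concepts, examples and tuples of examples, and write $\prec$ for the order on $H$. "First" refers to these orders. All other choices follow rules fixed before the sample is seen.

A *selector* on a set $\mathcal V$ maps each finite $P\subseteq\mathcal V$ to a subset $D(P)\subseteq P$, so that $D(P')=D(P)$ whenever $D(P)\subseteq P'\subseteq P$. Taking the first element, if there is one, is a selector.

Our algorithms read the sample $S$ only through *queries*. A query names a set $\mathcal V$ of tuples of examples and a selector on it, both determined by the earlier answers. Its answer is the selector applied to those tuples of $\mathcal V$ whose entries all lie in $S$.

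**Lemma 1.** For a deterministic algorithm of this form, let $\kappa(S)$ be the set of examples occurring in its answers. The run on any $T$ with $\kappa(S)\subseteq T\subseteq S$ is identical to the run on $S$.

*Proof.* If the runs agree so far, the next query is the same. The tuples available in $T$ are available in $S$, and they include those selected from $S$. The answer is therefore the same. ∎

### 3.1 A Convex Potential on Distributions

Let $\Delta(S)$ be the set of distributions on $S$, and let $\mathrm{err}_\nu(h)$ be the error of $h$ under $\nu$. Put $\|\mu-\nu\|=\sup_{h\in H}|\mathrm{err}_\mu(h)-\mathrm{err}_\nu(h)|$. We identify a tuple of examples with its empirical distribution.

**Parameters.** Fix an accuracy $\varepsilon\in(0,1]$. Let $r$ be the least integer with $r\ge8/\varepsilon$ and $2(24r^2+1)^d\le e^{\varepsilon r/4}$. Then $r=O\big(\frac d\varepsilon\log\frac{2d}\varepsilon\big)$. Set

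$$R=24r^2,\qquad N=(R+1)^d,\qquad \gamma=\frac1{48r},\qquad \eta=\frac1{48r^2},\qquad \alpha=\frac1{32r}.$$

Since $(1+\gamma)^R\ge2^{\gamma R}=2^{r/2}$, we have

$$Ne^{-\varepsilon r/4}\le\tfrac12,\qquad N\le e^r,\qquad N<(1+\gamma)^R.\tag{2}$$

Take an odd integer $n=\Theta(d^*r^2)$ and an integer $m=\Theta(dr^2)$, with sufficiently large absolute constants. Define

$$B=\lceil e^{rn}\rceil\,2^n m,\qquad L=\Big\lceil\frac{300Be^{2r}}{\eta^2}\Big\rceil,\qquad \delta_j=L^{-j-2},\qquad \lambda_j=\frac{\delta_{j-1}}{Be^r}.$$

A *block* is a tuple of $M=O(d/\delta_R^2)$ examples. By the approximation theorem, we can choose $M$ so that every $\nu\in\Delta(S)$ is within $\delta_R/2$ of a block with entries in $S$. For each block $b$, we also fix a tuple $\mathrm{net}(b)$ of $m$ entries of $b$ with $\|b-\mathrm{net}(b)\|\le\alpha$.

**Counting accurate patterns.** A finite set $A\subseteq X$ partitions $H$ into nonempty *cells*, according to the labels on $A$. Define

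$$e_W(\nu)=\min_{h\in W}\mathrm{err}_\nu(h),\qquad Z_A(\nu)=\sum_{W\text{ cell of }A}e^{-r\,e_W(\nu)}.$$

Each $e_W$ is concave, so each summand is convex. Each summand is also $r$-Lipschitz. For $|A|\le R$ we have $1\le Z_A\le N$ on $\Delta(S)$, by realizability and Sauer's lemma.

**States.** A *state* consists of:

- a depth $j\le R$;
- nonempty families $\mathcal A_0,\dots,\mathcal A_j$, where $\mathcal A_i$ contains at most $B$ subsets of $X$, each with at most $i$ points;
- a finite nonempty list $Q\subseteq H$;
- a real number $a$, called the level.

Its *potential* is

$$V(\nu)=\max\Big\{0,\;\varepsilon-\min_{h\in Q}\mathrm{err}_\nu(h)\Big\}+\sum_{i=0}^{j}\lambda_i\sum_{A\in\mathcal A_i}Z_A(\nu).\tag{3}$$

The potential is convex, and enlarging $Q$ cannot decrease it. The $i$-th term of the outer sum lies in $[0,\delta_{i-1}]$ and is $r\delta_{i-1}$-Lipschitz. Hence $V$ is $2$-Lipschitz.

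Call $\nu$ *critical* if $V(\nu)\le a+4\delta_j$. The state is *valid for $S$* if:

- **(V1)** $V\ge a$ on $\Delta(S)$;
- **(V2)** every critical $\nu\in\Delta(S)$ has $Z_A(\nu)\ge(1+\gamma)^j$ for some $A\in\mathcal A_j$;
- **(V3)** $a+4\delta_j\le\varepsilon/2$.

Critical distributions nearly minimize a convex function. This forces any two of them to share a nearly best concept in every cell.

**Theorem 1.** In a valid state, let $\mu,\nu\in\Delta(S)$ be critical, and let $W$ be a cell of some $A\in\mathcal A_j$. There is $p\in W$ such that the four numbers

$$e_W(\mu),\quad \mathrm{err}_\mu(p),\quad \mathrm{err}_\nu(p),\quad e_W(\nu)$$

are pairwise within $\eta$.

*Proof.* See Appendix A.

### 3.2 From Majority Comparisons to a Selector

Each cell will rank the critical blocks. We need a few blocks such that every block is outranked by one of them in most cells. Bounded dominating sets of this kind exist (Alon et al., 2006), but here they must be chosen by a selector.

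**Theorem 2.** Let $n$ be odd, and let $\phi_1,\dots,\phi_n$ map a set $\mathcal V$ into a linearly ordered set. There is a selector $\mathrm{Dom}$ on $\mathcal V$ with $|\mathrm{Dom}(P)|<2^n$ and the following property. For every $v\in P$, some $u\in\mathrm{Dom}(P)$ satisfies $\phi_i(v)\preceq\phi_i(u)$ for more than $n/2$ indices $i$.

*Proof.* See Appendix B.

The selector is the support of the unique equilibrium of a symmetric game, as for the bipartisan set of a tournament (Fisher and Ryan, 1992; Laffond et al., 1993). We bound the support by giving the game low rank, using the rational-function technique of Beigel et al. (1995).

### 3.3 The Refinement Algorithm

> **Algorithm 1: Refine**
>
> **Input:** a state valid for $S$.
>
> 1. Let $\mathcal B$ be the set of critical blocks with entries in $S$. Select its first block $b_0$. If there is none, return *empty*.
> 2. Take $A\in\mathcal A_j$ maximizing $Z_A(b_0)$, and write $e^0_W=e_W(b_0)$. Let $\mathcal W$ be the set of cells of $A$ with $e^0_W\le\varepsilon/4$.
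> 3. For a block $b$ and $W\in\mathcal W$, let $h_W(b)$ be the first $h\in W$ with $\mathrm{err}_b(h)\le e^0_W+1/r$.
> 4. For every $(W_1,\dots,W_n)\in\mathcal W^n$, select $\mathrm{Dom}(\mathcal B)$ for the maps $h_{W_1},\dots,h_{W_n}$. Let $\mathcal D$ be the union of these selections.
> 5. Return
> $$Q^+=Q\cup\{h_W(b):b\in\mathcal D,\ W\in\mathcal W\},\qquad \mathcal A_{j+1}=\{A\cup\{x\}:b\in\mathcal D,\ (x,y)\in\mathrm{net}(b)\}.$$

The set $\mathcal W$ is nonempty because $b_0$ is realizable. Theorem 1 gives $e_W(b)\le e_W^0+\eta$ for $b\in\mathcal B$, so $h_W(b)$ exists for these blocks.

In step 4, the ground set of $\mathrm{Dom}$ consists of all critical blocks on which the maps are defined. It depends only on the state and on $b_0$. Thus steps 1 and 4 are queries, and no other step reads $S$. Finally, $|\mathcal D|\le N^n2^n$, so $1\le|\mathcal A_{j+1}|\le B$.

**Theorem 3.** Suppose Refine does not return *empty*, and let $V^+$ be the potential (3) with $Q^+$ in place of $Q$. Every $\nu\in\Delta(S)$ with $V^+(\nu)\le a+3\delta_j$ satisfies

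$$Z_{A'}(\nu)\ge(1+\gamma)^{j+1}\quad\text{for some }A'\in\mathcal A_{j+1}.$$

*Proof.* See Appendix C.

## 4 Iterated Refinement with SPIRE

Theorem 3 supplies condition (V2) at the next depth. We can therefore raise the potential at depth $j$ through many smaller raises at depth $j+1$. At depth $R$, (2) and (V2) leave no critical distribution, and the recursion stops.

> **Algorithm 2: SPIRE**
>
> **Raise**$(j,\mathcal A_0,\dots,\mathcal A_j,Q,a)$:
>
> 1. Run Refine. If it returns *empty*, return $Q$.
> 2. Otherwise obtain $(Q^+,\mathcal A_{j+1})$ and set $Q\leftarrow Q^+$.
> 3. For $i=0,\dots,2L-1$, set $Q\leftarrow\mathrm{Raise}(j+1,\mathcal A_0,\dots,\mathcal A_{j+1},Q,a+i\delta_{j+1})$.
> 4. Return $Q$.
>
> **Main call:** $Q(S)=\mathrm{Raise}(0,\{\emptyset\},\{h_0\},\lambda_0)$, where $h_0$ is the first concept.

**Theorem 4.** For every sample $S$, the list $Q(S)\subseteq H$ satisfies

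$$\min_{h\in Q(S)}\mathrm{err}_\nu(h)<\varepsilon\qquad\text{for all }\nu\in\Delta(S).$$

Both $|Q(S)|$ and the number of selected examples are at most $\exp(O(d^*r^5))$. Deleting unselected examples does not change the run.

*Proof.* See Appendix D.

## 5 Compression Schemes

### 5.1 From Lists to Classifiers

Given $\theta\in(0,1/2]$, run SPIRE with $\varepsilon=\theta/4$. We then apply the weighted majority update of Littlestone and Warmuth (1994).

Give every $h\in Q(S)$ weight $1$, and let $\pi$ denote the normalized weights. While some example of $S$ is misclassified by $\pi$-mass at least $\theta$, select the first such example and halve the weights of the concepts that misclassify it. An example may be selected more than once.

When the loop ends, $S$ is contained in

$$E_\pi=\big\{(x,y):\pi\{h:h(x)\ne y\}<\theta\big\}.$$

We call $H$ *closed* if it is closed in the product topology of $\{0,1\}^X$. Every finite class is closed.

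**Theorem 5.** Let $d<\infty$.

1. If $s<\infty$, and $H$ is closed or $X$ is countable, then $H$ has a proper stable compression scheme of size $\exp\big(O(d^*(ds\log ds)^5)\big)$.
2. Without further assumptions, $H$ has a stable compression scheme of size $\exp\big(O(d^*(d\log 2d)^5)\big)$ whose output is a weighted majority vote of concepts in $H$.

*Proof.* See Appendix E.1.

### 5.2 Necessity of the Conditions

**Theorem 6.** Every proper stable compression scheme for $H$ has size at least $\frac12\max\{d,s-1\}$.

*Proof.* See Appendix E.2.

Theorems 5 and 6 give the characterization. They also yield a converse to the generalization bound of Bousquet et al. (2020).

**Corollary 1.** For a class on a countable domain, the following are equivalent:

- (a) $d$ and $s$ are finite;
- (b) the class has a proper stable compression scheme of finite size;
- (c) in the realizable PAC setting, some proper learner reaches error $\varepsilon$ with probability $2/3$ from $O_H(1/\varepsilon)$ examples.

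*Proof.* See Appendix E.3.

## 6 Conclusions

For closed classes and countable domains, large shattered sets and large hollow stars are the only obstructions to proper stable compression. On countable domains, proper learning at rate $1/\varepsilon$ can therefore always be achieved by a rule that depends on boundedly many examples and ignores the deletion of the others.

The characterization is exact, but the size bounds are far apart: the lower bound is linear in $s$, and the upper bound is exponential in a polynomial of $s$. We make no claim about running time, or about measurability on uncountable domains. Properness for non-closed classes on uncountable domains remains open.

## A Critical Distributions, Proof of Theorem 1

Let $\bar\nu=(\mu+\nu)/2$. By (V1) and criticality,

$$\tfrac12\big(V(\mu)+V(\nu)\big)-V(\bar\nu)\le4\delta_j.$$

Every summand of $V$ is convex, so the same bound holds for the single summand $\lambda_je^{-re_W}$.

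Let $p\in W$ minimize $\mathrm{err}_{\bar\nu}$, and put

$$u_1=e^{-re_W(\mu)/2},\quad u_2=e^{-r\,\mathrm{err}_\mu(p)/2},\quad u_3=e^{-r\,\mathrm{err}_\nu(p)/2},\quad u_4=e^{-re_W(\nu)/2}.$$

Then $e^{-re_W(\bar\nu)}=u_2u_3$, $u_1\ge u_2$ and $u_4\ge u_3$. Hence

$$(u_1-u_2)^2+(u_2-u_3)^2+(u_3-u_4)^2\le u_1^2+u_4^2-2u_2u_3\le\frac{8\delta_j}{\lambda_j}=\frac{8Be^r}{L}\le\frac{\eta^2e^{-r}}{36}.$$

Any two of the $u_i$ therefore differ by at most $\eta e^{-r/2}/2$. They all lie in $[e^{-r/2},1]$, where the map $u\mapsto-\frac2r\ln u$ is $\frac2re^{r/2}$-Lipschitz. The four errors thus differ by at most $\eta/r\le\eta$. ∎

## B Stable Domination, Proof of Theorem 2

### B.1 A Game of Low Rank

Assume first that $\mathcal V$ is finite. Break ties in each $\phi_i$ to obtain a ranking $\mathrm{rk}_i$ of $\mathcal V$, and let $a_i(v)=(2n)^{\mathrm{rk}_i(v)}$. For $u\ne v$, the ratio

$$\frac{a_i(u)-a_i(v)}{a_i(u)+a_i(v)}$$

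differs from $\operatorname{sign}(\mathrm{rk}_i(u)-\mathrm{rk}_i(v))$ by at most $2/(2n+1)<1/n$. As $n$ is odd, the sum of the $n$ ratios is nonzero. It is positive exactly when $u$ is above $v$ in most rankings.

Multiplying this sum by the product of its positive denominators gives

$$G(u,v)=\sum_{I\subseteq[n]}(2|I|-n)\prod_{i\in I}a_i(u)\prod_{i\notin I}a_i(v)=\xi(u)^\top\Omega\,\xi(v).$$

Here $\xi(v)=\big(\prod_{i\in I}a_i(v)\big)_{I\subseteq[n]}$ is a positive vector in $\mathbb R^{2^n}$. The only nonzero entries of $\Omega$ are $\Omega_{I,[n]\setminus I}=2|I|-n$, so $\Omega$ is antisymmetric and nonsingular.

Every principal minor of $G$ of even order at most $2^n$ is a polynomial in the vectors $\xi(v)$. It is not the zero polynomial, as one sees by substituting pairs from a symplectic basis of $\Omega$. An arbitrarily small perturbation of the vectors therefore makes all these minors nonzero. We fix such a perturbation that keeps the vectors positive and preserves the off-diagonal signs of $G$. In particular, any $2^n$ of the vectors are now linearly independent.

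### B.2 Uniqueness of the Equilibrium

Let $P\subseteq\mathcal V$ be nonempty. Since $G$ is antisymmetric, the minimax theorem gives a distribution $w$ on $P$ with

$$\sum_u w_uG(u,v)\ge0\qquad\text{for all }v\in P.\tag{4}$$

Let $w,w'$ both satisfy (4), and let $E$ be the union of their supports. Antisymmetry gives $w^\top Gw=0$. Also, $w^\top Gw'$ and $w'^\top Gw$ are nonnegative and opposite, so both vanish. Hence (4) is an equality for every $v\in E$, both for $w$ and for $w'$.

The vector $y=\sum_uw_u\xi(u)$ is positive, hence nonzero. The vectors $\xi(v)$, $v\in E$, lie in the hyperplane $\{z:y^\top\Omega z=0\}$. It follows that $|E|<2^n$.

The principal submatrix $G_E$ has rank at least $|E|-1$, by the condition on even minors. Both $w$ and $w'$ lie in its kernel and have total mass $1$. Thus $w=w'$.

### B.3 The Selector

Let $\mathrm{Dom}(P)$ be the support of the unique solution of (4), and let $\mathrm{Dom}(\emptyset)=\emptyset$. If $\mathrm{Dom}(P)\subseteq P'\subseteq P$, the same $w$ solves (4) on $P'$. So $\mathrm{Dom}$ is a selector.

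If $v\in\mathrm{Dom}(P)$, take $u=v$. Otherwise (4) gives $u\in\mathrm{Dom}(P)$ with $G(u,v)\ge0$. This entry is nonzero, so $u$ is above $v$ in most rankings.

For infinite $\mathcal V$, each value $\mathrm{Dom}(P)$ ranges over a finite set. Each requirement involves at most two sets $P$, and any finitely many requirements can be met by the finite case. Compactness gives a selector meeting all of them. ∎

## C Growth of the Pattern Count, Proof of Theorem 3

Fix $\nu$ as in the statement. Since $V\le V^+$, it is critical. Choose a block $b'$ with entries in $S$ and $\|\nu-b'\|\le\delta_R/2\le\eta$. As $V$ is $2$-Lipschitz, $b'\in\mathcal B$.

For $W\in\mathcal W$, let $q_W=h_W(b')$. Then

$$\mathrm{err}_\nu(q_W)\le e^0_W+\frac1r+\eta\le\frac\varepsilon4+\frac2r\le\frac\varepsilon2.\tag{5}$$

No $q_W$ belongs to $Q^+$. Otherwise (3), (5) and (V3) would give $V^+(\nu)\ge\varepsilon/2\ge a+4\delta_j$.

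### C.1 Choosing Representative Cells

Let $Y=\sum_{W\in\mathcal W}e^{-re^0_W}$, and define the distribution $w(W)=e^{-re^0_W}/Y$ on $\mathcal W$. By (2), the cells outside $\mathcal W$ contribute at most $1/2$ to $Z_A(b_0)\ge1$. Hence

$$Y\ge Z_A(b_0)/2.\tag{6}$$

Consider three families of subsets of $\mathcal W$:

- the sets $\{W:q_W(x)=1\}$, for $x\in X$;
- their complements;
- the sets $\{W:e^0_W>t\}$, for $t\in[0,1]$.

Their VC dimensions are at most $d^*$, $d^*$ and $1$, so their union has VC dimension $O(d^*)$. By the choice of $n$, some $(W_1,\dots,W_n)\in\mathcal W^n$ approximates $w$ within $\alpha$ on all these sets.

For any block $b$, the function $W\mapsto\mathrm{err}_b(q_W)$ is an average of indicators of these sets. So is $W\mapsto e^0_W$, by integration over $t$. Therefore, for every block $b$,

$$\Big|\frac1n\sum_{i=1}^n\big(\mathrm{err}_b(q_{W_i})-e^0_{W_i}\big)-\mathbb E_{W\sim w}\big[\mathrm{err}_b(q_W)-e^0_W\big]\Big|\le2\alpha.\tag{7}$$

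### C.2 Finding a Point that Splits Many Cells

Step 4 of Refine processed this tuple of cells. By Theorem 2, some $b\in\mathcal D$ satisfies $q_{W_i}\preceq h_{W_i}(b)$ for more than half of the indices. Equality is impossible, because $h_{W_i}(b)\in Q^+$.

At these indices, $q_{W_i}$ precedes the first concept of $W_i$ that meets the error threshold on $b$. Hence

$$\mathrm{err}_b(q_{W_i})>e^0_{W_i}+1/r.$$

At every index, Theorem 1 for $(b,b_0)$ gives $\mathrm{err}_b(q_{W_i})\ge e_{W_i}(b)\ge e^0_{W_i}-\eta$. Together with (7), this yields

$$\mathbb E_{W\sim w}\big[\mathrm{err}_b(q_W)-e^0_W\big]\ge\frac1{2r}-\frac\eta2-2\alpha.\tag{8}$$

Now apply Theorem 1 to $(b,\nu)$, and use $e_W(b)\le e_W^0+\eta$. For every $W\in\mathcal W$, we obtain $p_W\in W$ with

$$\mathrm{err}_b(p_W)\le e^0_W+2\eta,\qquad \mathrm{err}_\nu(p_W)\le e^0_W+2\eta.\tag{9}$$

Combining (8) and (9), and passing from $b$ to $\mathrm{net}(b)$, gives

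$$\mathbb E_{W\sim w}\big[\mathrm{err}_{\mathrm{net}(b)}(q_W)-\mathrm{err}_{\mathrm{net}(b)}(p_W)\big]\ge\frac1{2r}-\frac{5\eta}2-4\alpha\ge\frac1{4r}.$$

By averaging, some entry $(x,y)$ of $\mathrm{net}(b)$ satisfies

$$w\{W:q_W(x)\ne p_W(x)\}\ge\frac1{4r}.\tag{10}$$

### C.3 Counting the New Patterns

Let $A'=A\cup\{x\}\in\mathcal A_{j+1}$. Every cell $W$ of $A$ has a subcell containing a $\nu$-best concept of $W$. These subcells together contribute $Z_A(\nu)$ to $Z_{A'}(\nu)$. By Theorem 1 for $(\nu,b_0)$ and the identity $r\eta=\gamma$,

$$Z_A(\nu)\ge e^{-\gamma}Z_A(b_0)\ge(1-\gamma)Z_A(b_0).$$

Each cell counted in (10) has a second subcell, which contains $p_W$ or $q_W$. By (5) and (9), that subcell contributes at least

$$e^{-re^0_W-1-\gamma}\ge\tfrac13e^{-re^0_W}.$$

By (6) and (10), these extra contributions total at least $Y/(12r)\ge2\gamma Z_A(b_0)$. Therefore

$$Z_{A'}(\nu)\ge(1+\gamma)Z_A(b_0)\ge(1+\gamma)^{j+1},$$

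where the last step uses (V2) and the choice of $A$. ∎

## D Correctness of SPIRE, Proof of Theorem 4

### D.1 Raising the Potential

We prove the following claim by downward induction on $j$.

*Started in a valid state, Raise makes only valid recursive calls, terminates, and returns a list containing $Q$. With this list, the depth-$j$ potential is at least $a+\delta_j$ on $\Delta(S)$.*

Suppose Refine returns *empty*. Every block with entries in $S$ then has potential greater than $a+4\delta_j$. Approximation by blocks and the Lipschitz bound give $V\ge a+3\delta_j$ on $\Delta(S)$. This case always occurs when $j=R$, by (V2) and $Z_A\le N<(1+\gamma)^R$.

Otherwise $j<R$. Consider recursive call number $i$, with level $a_i=a+i\delta_{j+1}$ and potential $V_i$. Its list contains $Q^+$ and its extra summands are nonnegative, so $V_i\ge V^+\ge V$. Moreover,

$$a_i+4\delta_{j+1}\le a+(2L+3)\delta_{j+1}\le a+3\delta_j.$$

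This gives (V3) for the call. It also shows that every distribution critical for the call has $V^+\le a+3\delta_j$, so Theorem 3 gives (V2). Condition (V1) holds for $i=0$ because $V_0\ge V\ge a$. For later $i$, it is the conclusion of the preceding call.

After the last call, the depth-$(j+1)$ potential is at least $a+2L\delta_{j+1}=a+2\delta_j$. It exceeds the depth-$j$ potential with the same list by at most $\delta_j$. This proves the claim.

### D.2 Accuracy

On $\Delta(S)$ we have $Z_\emptyset=1$, so the main call satisfies (V1) and (V2). It satisfies (V3) because $\lambda_0+4\delta_0\le5/L\le\varepsilon/2$. By the claim, every $\nu\in\Delta(S)$ has

$$\max\Big\{0,\;\varepsilon-\min_{h\in Q(S)}\mathrm{err}_\nu(h)\Big\}+\lambda_0\ge\lambda_0+\delta_0.$$

Hence $\min_{h\in Q(S)}\mathrm{err}_\nu(h)<\varepsilon$.

### D.3 Size and Stability

There are at most $(2L)^{R+1}$ calls to Refine. Each selects at most $B+1$ blocks of $M$ examples and adds at most $NB$ concepts. The parameters satisfy

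$$\log B,\ \log L=O(rn)=O(d^*r^3),\qquad \log M=O(R\log L),\qquad R=24r^2.$$

Both totals are therefore $\exp(O(d^*r^5))$. Stability follows from Lemma 1. ∎

## E The Characterization

### E.1 Proof of Theorem 5

Suppose the loop of Section 5.1 has made $t\ge1$ selections. The total weight is at most $|Q(S)|(1-\theta/2)^t$.

Apply Theorem 4 to the empirical distribution of these $t$ selections. Some concept in $Q(S)$ misclassifies fewer than $\theta t/4$ of them, so its weight is at least $e^{-\theta t/4}$. Thus

$$e^{-\theta t/4}\le|Q(S)|\,e^{-\theta t/2},\qquad\text{and hence}\qquad t\le\frac{4\ln|Q(S)|}\theta.$$

Every test of the loop condition is a query.

For part 2, take $\theta=1/2$ and output the $\pi$-weighted majority vote, breaking ties toward $0$. It agrees with $S$ because $S\subseteq E_\pi$.

For part 1, take $\theta=1/s$. By the union bound, any set of at most $s$ examples from $E_\pi$ is realized by a concept in $Q(S)$. By (1), every finite subset of $E_\pi$ is realizable.

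- If $H$ is closed, compactness gives a concept realizing all of $E_\pi$. Output the first one.
- If $X=\{x_1,x_2,\dots\}$ is countable, use one more query to select the example of $S$ with the largest index $i$. Put $i=0$ if $S$ is empty. Output the first concept agreeing with the examples of $E_\pi$ on $x_1,\dots,x_i$.

In both cases the output lies in $H$ and agrees with $S$.

Let $\kappa(S)$ consist of all selected examples, and let $\rho(K)$ be the output of the whole algorithm on the sample $K$. Lemma 1 shows that $\kappa$ is stable and that $\rho(\kappa(S))$ equals the output on $S$. The size bounds follow from Theorem 4 with $\varepsilon=1/(4s)$ and $\varepsilon=1/8$, respectively. ∎

### E.2 Proof of Theorem 6

We use a no-clash argument in the style of Kuzmin and Warmuth (2007). Let the scheme have size $k$. If two samples $S,S'$ satisfy $\kappa(S)\cup\kappa(S')\subseteq S\cap S'$, stability gives both the same output as $S\cap S'$.

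Let $\{z_1,\dots,z_t\}$ be a hollow star, and let $S_i$ be the sample obtained by omitting $z_i$. For $i\ne l$, the samples $S_i$ and $S_l$ have different outputs, since a common output in $H$ would realize the star. Hence $z_l\in\kappa(S_i)$ or $z_i\in\kappa(S_l)$. Counting pairs gives $tk\ge\binom t2$, that is, $k\ge(t-1)/2$.

Next consider the $2^t$ labelings of a shattered set of size $t$. Two labelings that differ only at $x$ have different outputs, so one of their compression sets contains the example at $x$. Counting the edges of the cube gives $2^tk\ge t2^{t-1}$, that is, $k\ge t/2$. ∎

### E.3 Proof of Corollary 1

Theorem 5 shows that (a) implies (b).

That (b) implies (c) is the bound of Bousquet et al. (2020). On $t>2k$ independent realizable examples, a stable scheme of size $k$ has error at most

$$\frac{2\big(k\ln4+\ln(1/\delta)\big)}{t-2k}$$

with probability at least $1-\delta$.

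Finally, assume (c). PAC learnability forces $d<\infty$. That it forces $s<\infty$ is also due to Bousquet et al. (2020), and we recall their argument.

Take a hollow star of size $t$, remove a uniformly random example $z_i$, and sample uniformly from the rest. A concept with error at most $1/t$ agrees with all the remaining examples. It therefore misclassifies exactly $z_i$ within the star, and so identifies $i$.

After $O(t)$ draws, $\Omega(t)$ examples of the star are unseen with probability tending to $1$. Given the draws, $z_i$ is uniform among the unseen examples. The success probability thus tends to $0$ as $t\to\infty$, which contradicts (c) if $s=\infty$. ∎
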